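\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Indic}{\mathbf{1}}
\newcommand{\Sx}{\Sigma_{x}}
\newcommand{\Sz}{\Sigma_{z}}

\title{A Two-Shear Proof of the Marginal and Posterior Formulas\\
for Deep Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Generative Networks (DGNs) that are Continuous Piecewise Affine (CPA) have
explicit marginal and posterior densities under a Gaussian prior and Gaussian
noise. Balestriero, Paris and Baraniuk proved this by completing a square and
applying the Woodbury identity and the matrix determinant lemma. We prove their
theorem in full with one change of coordinates, made of two shears, that keeps
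the covariance of the latent vector and the noise block diagonal. The two new
diagonal blocks are the per-region posterior and marginal covariances. The proof
uses only the formula for the Gaussian density and basic matrix arithmetic. It
completes no square and quotes no result on sums, marginals or conditionals of
Gaussian vectors.
\end{abstract}

\section{Introduction}

Deep Generative Networks (DGNs) explain an observation $x$ as a noisy image
$g(z)+\epsilon$ of a latent vector $z$. Fitting them by maximum likelihood
involves the marginal $p(x)$ and the posterior $p(z|x)$. The main theorem of
Balestriero, Paris and Baraniuk \cite[Thm.~1]{bpb} gives both densities when $g$
is continuous piecewise affine (CPA), and it is the basis of their
Expectation-Maximization algorithm. Formulas of the same kind appeared earlier
in filtering for piecewise affine state-space models \cite{rui}.

The substance of the theorem is a classical identity for affine $g$, applied on
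each region. The proofs of it that we know follow three routes: (i) expanding
the exponent and matching terms through the Woodbury identity and the determinant
lemma \cite{bpb,hogg}; (ii) forming the joint Gaussian of $(z,x)$ and
conditioning by block elimination or block inversion \cite{anderson,bishop,rui};
and (iii) a folklore shortcut that completes the square in $z$ alone, as in
\cite[Sec.~4.1]{law}, and takes the normalizer from the theorem on sums of
independent Gaussians. Each route reaches one factor of the identity in the
required form and needs a further argument for the other.

{\bf\em This paper obtains both factors at once, in the form stated in the
theorem and with their normalizing constants, from a single $2\times2$ block
covariance computation.}

The contributions are the following.

{\bf [C1]} We give a short, self-contained proof of \cite[Thm.~1]{bpb} for all
dimensions, all per-region slopes and all positive definite covariances
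(Sec.~\ref{sec:main}).

{\bf [C2]} We identify the steps that this proof removes from each of the three
routes, and we recover from it the two matrix identities on which the original
proof relies (Sec.~\ref{sec:compare}).

Complete proofs are in the Supplementary Material. They depend only on the
definitions and on (\ref{eq:split})--(\ref{eq:invariance}) below.

\section{Background}

{\bf Piecewise Affine Generators.}~
A CPA DGN $g:\R^S\to\R^D$ comes with a finite partition $\Omega$ of $\R^S$ into
polyhedral regions such that
\begin{equation}
g(z)=A_\omega z+b_\omega\qquad\text{for } z\in\omega,\ \omega\in\Omega.
\label{eq:cpa}
\end{equation}
We assign each boundary point to one adjacent region. The boundaries have measure
zero, so this choice affects no distribution. We assume nothing about the rank of
$A_\omega$ or the relative size of $S$ and $D$, and regions may be unbounded.

{\bf Gaussian Densities.}~
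For a symmetric positive definite matrix $\Gamma$, let
\[
\phi(v;m,\Gamma)\triangleq\det(2\pi\Gamma)^{-1/2}
\exp\left(-\tfrac12(v-m)^T\Gamma^{-1}(v-m)\right).
\]
Substituting in this formula gives
\begin{align}
\phi\big((v_1,v_2);0,\diag(\Gamma_1,\Gamma_2)\big)
&=\phi(v_1;0,\Gamma_1)\,\phi(v_2;0,\Gamma_2),\label{eq:split}\\
\phi(Tv;0,T\Gamma T^T)&=\phi(v;0,\Gamma)\qquad\text{if }\det T=1.
\label{eq:invariance}
\end{align}
For (\ref{eq:split}), the determinants of the blocks multiply and their quadratic
forms add. For (\ref{eq:invariance}), we have $\det(T\Gamma T^T)=\det\Gamma$ and
$T^T(T\Gamma T^T)^{-1}T=\Gamma^{-1}$.

\section{Posterior and Marginal Distributions from Two Shears}
\label{sec:main}

We first state the per-region identity and the theorem, and then describe the
coordinates that prove them.

\subsection{Joint, Marginal and Posterior Densities}

The model of \cite{bpb} is
\begin{equation}
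p(x|z)=\phi(x;g(z),\Sx),\qquad p(z)=\phi(z;0,\Sz),\label{eq:model}
\end{equation}
with $\Sx$ and $\Sz$ symmetric positive definite. For each region, define
\begin{equation}
\Sigma_\omega\triangleq\left(\Sz^{-1}+A_\omega^T\Sx^{-1}A_\omega\right)^{-1},
\quad
\mu_\omega(x)\triangleq\Sigma_\omega A_\omega^T\Sx^{-1}(x-b_\omega),
\quad
C_\omega\triangleq\Sx+A_\omega\Sz A_\omega^T.
\label{eq:params}
\end{equation}
Both sums add a positive semidefinite matrix to a positive definite one, so
$\Sigma_\omega$ and $C_\omega$ are well defined, symmetric and positive definite.

\begin{lemma}
\label{lemma:joint}
For all $\omega\in\Omega$, $x\in\R^D$ and $z\in\R^S$,
\[
\phi(z;0,\Sz)\,\phi(x;A_\omega z+b_\omega,\Sx)
=\phi(z;\mu_\omega(x),\Sigma_\omega)\,\phi(x;b_\omega,C_\omega).
\]
\end{lemma}

For $z\in\omega$ the left side is the joint density of the DGN. Integrating it
region by region, with the notation
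$\Phi_\omega(m,\Gamma)\triangleq\int_\omega\phi(z;m,\Gamma)\,dz$, gives the
theorem.

\begin{thm}[Balestriero, Paris and Baraniuk]
\label{thm:main}
Under (\ref{eq:cpa}) and (\ref{eq:model}), for all $x\in\R^D$ and $z\in\R^S$,
\begin{align}
p(x)&=\sum_{\omega\in\Omega}
\phi(x;b_\omega,\Sx+A_\omega\Sz A_\omega^T)\,
\Phi_\omega(\mu_\omega(x),\Sigma_\omega),\label{eq:marginal}\\
p(z|x)&=p(x)^{-1}\sum_{\omega\in\Omega}\Indic_{z\in\omega}\,
\phi(x;b_\omega,\Sx+A_\omega\Sz A_\omega^T)\,
\phi(z;\mu_\omega(x),\Sigma_\omega).\label{eq:posterior}
\end{align}
\end{thm}

\subsection{The Change of Coordinates}
\label{sec:idea}

Fix a region, drop the index $\omega$, and extend its affine map to all of
$\R^S$, so that $x=Az+b+\epsilon$. We use the two shears
\[
(z,\ \epsilon)\ \longmapsto\ (z,\ x-b)\ \longmapsto\ (z-\mu(x),\ x-b).
\]
Each has determinant one, which takes care of the normalizing constants. The
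computation is short because we express the new coordinates through the
independent pair $(z,\epsilon)$:
\begin{equation}
z-\mu(x)=\Sigma s,\qquad x-b=Az+\epsilon,\qquad\text{where }
s\triangleq\Sz^{-1}z-A^T\Sx^{-1}\epsilon.\label{eq:sources}
\end{equation}
The three covariances can now be read off:
\begin{equation}
\Cov(s)=\Sz^{-1}+A^T\Sx^{-1}A=\Sigma^{-1},\qquad
\Cov(x)=C,\qquad
\Cov(x,s)=A-A=0.\label{eq:cov}
\end{equation}
So the shears turn $\diag(\Sz,\Sx)$ into $\diag(\Sigma,C)$, and the two sides of
Lemma~\ref{lemma:joint} are one density written in two coordinate systems.
Appendix~\ref{proof:joint} writes (\ref{eq:cov}) as a matrix product, so that the
proof needs no random variables. In the scalar case $A=\Sx=\Sz=1$, the new
coordinates are the half-difference $(z-\epsilon)/2$ and the sum $z+\epsilon$.

{\bf Origin of the Ideas.}~
Conditioning a Gaussian by passing to an uncorrelated residual is classical
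\cite[Sec.~2.5]{anderson}, and it is the earlier argument closest to ours.
Splitting an estimation error into a prior part and a noise part underlies the
Joseph form of the Kalman update \cite{bucy}. The computation
$\Cov(\Sigma s)=\Sigma\Sigma^{-1}\Sigma$ is the one behind Gaussian sampling by
perturbation \cite{papandreou}. Our contribution is to combine these through
(\ref{eq:sources}), so that they prove the whole density identity directly in the
parameters (\ref{eq:params}).

\section{Comparison with Earlier Proofs}
\label{sec:compare}

We now compare the proof with the three routes, counting the results that each
one quotes as part of its cost.

{\bf Direct Expansion.}~
The proofs in \cite[App.~F.3]{bpb} and \cite[Sec.~3]{hogg} expand the quadratic
forms and then quote the Woodbury identity and the determinant lemma, which here
read
\[
C^{-1}=\Sx^{-1}-\Sx^{-1}A\Sigma A^T\Sx^{-1},\qquad
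\det\Sigma\,\det C=\det\Sz\,\det\Sx.
\]
Our proof has none of these three steps, and both identities follow from its block
computation (\ref{eq:block}). The second is the determinant of (\ref{eq:block}).
The first is the lower right block of the equivalent equation
$\diag(\Sz^{-1},\Sx^{-1})=T^T\diag(\Sigma^{-1},C^{-1})\,T$.

{\bf Conditioning the Joint Gaussian.}~
The classical residual is $z-\Sz A^TC^{-1}(x-b)$, and its covariance comes out as
the Schur complement $\Sz-\Sz A^TC^{-1}A\Sz$. It is the same vector as ours, but
to reach (\ref{eq:params}) from this form one must still prove
\[
\Sz A^TC^{-1}=\Sigma A^T\Sx^{-1}\qquad\text{and}\qquad
\Sz-\Sz A^TC^{-1}A\Sz=\Sigma.
\]
Starting from the joint precision matrix, as in \cite[Sec.~2.3.3]{bishop}, gives
$\Sigma$ directly but requires the partitioned inverse formula to find $C$. With
(\ref{eq:sources}) there is nothing to convert, and $C^{-1}$ does not enter the
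block computation.

{\bf Completing the Square in $z$ Alone.}~
This is the shortest earlier argument we know. It shows that the left side of
Lemma~\ref{lemma:joint} equals $c(x)\phi(z;\mu(x),\Sigma)$ for some $c(x)$,
integrates to identify $c$ as the density of $Az+b+\epsilon$, and quotes the fact
that this density is $\phi(x;b,C)$. That fact is (\ref{eq:marginal}) for a single
region. A self-contained version must therefore prove it as well, for example by
characteristic functions and Fourier uniqueness, or by showing that $\log c$ is
quadratic and matching moments. Our proof replaces both halves by
(\ref{eq:block}). If one is willing to quote the linear theory of Gaussian
vectors, our computation reduces to the single line (\ref{eq:cov}), and there is
still no square to complete.

\section{Conclusions}

The marginal and posterior formulas for CPA DGNs follow from two shears per region
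and the cancellation $A-A=0$. The argument uses neither the continuity of $g$ nor
the shape of the regions, so it applies unchanged to any finite or countable
measurable partition. The theorem is due to \cite{bpb} and
Lemma~\ref{lemma:joint} is classical. We claim only the simpler derivation, in the
sense detailed in Sec.~\ref{sec:compare}. We have not seen it in this form
elsewhere, although for so widely taught an identity we cannot exclude an earlier
appearance.

\section*{Broader Impacts}

A shorter proof makes exact inference in DGNs easier to teach and to check. It
does not change the cost of enumerating the regions or of evaluating
$\Phi_\omega$.

\clearpage
\appendix
\begin{center}
{\LARGE Supplementary Material}
\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lemma:joint}}
\label{proof:joint}

\begin{proof}
Drop the index $\omega$. The definition of $\Sigma$ gives
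$I-\Sigma A^T\Sx^{-1}A=\Sigma\Sz^{-1}$, so
\[
T\triangleq
\begin{pmatrix}I&-\Sigma A^T\Sx^{-1}\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\A&I\end{pmatrix}
=\begin{pmatrix}\Sigma\Sz^{-1}&-\Sigma A^T\Sx^{-1}\\A&I\end{pmatrix}.
\]
The factored form shows that $\det T=1$ and that $T$ sends
$v\triangleq(z,\ x-Az-b)$ to $(z-\mu(x),\ x-b)$. With
$\Gamma\triangleq\diag(\Sz,\Sx)$, the expanded form gives
\begin{equation}
(T\Gamma)\,T^T=
\begin{pmatrix}\Sigma&-\Sigma A^T\\A\Sz&\Sx\end{pmatrix}
\begin{pmatrix}\Sz^{-1}\Sigma&A^T\\-\Sx^{-1}A\Sigma&I\end{pmatrix}
=\begin{pmatrix}\Sigma&0\\0&C\end{pmatrix},
\label{eq:block}
\end{equation}
where the upper left block is $\Sigma(\Sz^{-1}+A^T\Sx^{-1}A)\Sigma=\Sigma$.
By (\ref{eq:split}), the two sides of the lemma are therefore $\phi(v;0,\Gamma)$
and $\phi(Tv;0,T\Gamma T^T)$. They are equal by (\ref{eq:invariance}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

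\begin{proof}
Each $z$ lies in exactly one region $\omega$, on which
$g(z)=A_\omega z+b_\omega$. By Lemma~\ref{lemma:joint},
\[
p(x|z)\,p(z)=\sum_{\omega\in\Omega}\Indic_{z\in\omega}\,
\phi(x;b_\omega,C_\omega)\,\phi(z;\mu_\omega(x),\Sigma_\omega).
\]
Integrating these nonnegative terms over $z$ gives (\ref{eq:marginal}). Since
$p(x|z)$ is positive and bounded, $0<p(x)<\infty$, and dividing by $p(x)$ gives
(\ref{eq:posterior}).
\end{proof}

\end{document}
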